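\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{enumitem,amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE \bf The Core of Random $B$-Matchings and Its Locally Learnable Part: Rate and Threshold of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite $B$-matching problem has two cores. The nodes-core consists of the allocations that no coalition can improve upon. The copies-core is its pairwise stable part, where the distributed dynamics of Hamed and Shamma stop. We first show that anonymous dynamics whose absorbing states are recognized by tests between neighbors, and lie in the nodes-core of every problem, can stop only in the copies-core. We then determine how far apart the two cores are in large random markets. We take $n$ nodes in each class, a common capacity $3\le B\le n^{1/4}$, and independent weights with a common density bounded above and away from zero on $[0,1]$. With probability tending to one, the distance between the two cores in the maximum norm has the exact order $\min\{B,\,B^2(\ln n/n)^{2/B}\}$. For fixed $B$, the core therefore converges at the rate $(\ln n/n)^{2/B}$, although pairwise stability equalizes the payoffs within each class up to $O(\ln^2 n/n)$. Measured per match, convergence has a sharp threshold at $B=2\ln n/\ln\ln n$. Above the threshold, almost any node can be paid nothing in the nodes-core while every other node receives about $B/2$.
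\end{abstract}

\section{INTRODUCTION}

Many markets and multi-agent systems let each participant hold several bilateral agreements at once. Firms share consultants, and robots share tasks. Bipartite $B$-matching is the basic model of such systems, and its core describes the divisions of profit that no group of agents wants to abandon.

The authors in [1] gave distributed dynamics that reach the core through pairwise proposals alone. These dynamics stop in the \emph{copies-core}, which is the set of pairwise stable outcomes of the multiple partners game in [2]. This set is contained in the full core, called the \emph{nodes-core}. The two coincide in one-to-one markets [3], but not in general. Testing membership in the nodes-core is co-NP-complete already for $B=3$ [4], and the author in [5] asks where the additional core allocations come from. This leaves two questions about learning the core. Can other local dynamics reach more of it? If they cannot, does the missing part vanish in a large market?

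The first question has a short answer. If the nodes are anonymous, absorption is decided by tests between neighbors, and the absorbing states always lie in the nodes-core, then they lie in the copies-core (Theorem 1).

The second question is a form of Edgeworth's conjecture that the core of a large market shrinks to the outcomes supported by prices. Our main result answers it for balanced markets with $n$ nodes per class, a common capacity $3\le B\le n^{1/4}$, and independent weights whose density is bounded above and away from zero on $[0,1]$. With probability tending to one, the distance between the two cores has the order
\[
\min\big\{B,\ B^2(\ln n/n)^{2/B}\big\}
\]
(Theorem 2). The average payoff is about $B/2$. On this scale, the conjecture holds below $B=2\ln n/\ln\ln n$ and fails above it.

The exponent has a simple explanation. To object, an underpaid node must gather a coalition in which almost all capacity is used. A coalition of $s$ nodes then needs about $Bs/2$ good matches, but it has only $s$ members to choose. If it is small, it falls short of a perfect coalition by roughly $n^{-2/B}$. The main difficulty is to show that large coalitions do not help either.

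Classical convergence theorems replicate a fixed set of agents [6], and the rate in regular economies is the inverse of the number of replicas [7]. Replication has also been studied for linear production games [8] and generalized assignment games [9]. Random markets with idiosyncratic weights are studied in [10] and [11], where the matching is one-to-one and the two cores coincide. Our bound for the copies-core extends the approximate law of one price in [11]. We know of no earlier convergence result for the full core of a many-to-many market with independent weights.

Our proofs build on several known ideas. Theorem 1 combines the covering argument in [12] with duality, as in [8]. We bound prices by expansion, as in [13]. We find small coalitions by applying the method of [14] and [15] to random graph lifts [16]. For large coalitions, we condition on an optimal basis, as in [17], and use switchings [18]. One step there is a dual form of the essential uniqueness property proved for random assignment in [19]. All of these steps are proved below.

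Section II gives the definitions, and Section III treats local dynamics. Section IV states the main theorem, which Section V proves. Section VI gives a small example, and Section VII concludes.

\section{PRELIMINARIES}

\subsection{Definitions}
A problem consists of two classes of nodes $U$ and $V$, weights $W_e\ge0$ on the edges $E=U\times V$, and positive integer capacities $B(g)$ on $G=U\cup V$. We write $x(S)=\sum_{g\in S}x_g$ and $W(F)=\sum_{e\in F}W_e$.

\begin{definition}
A \textbf{$B$-matching} is a set $F\subseteq E$ with $\deg_F(g)\le B(g)$ for all $g$. The \textbf{value} $\val(S)$ of $S\subseteq G$ is the largest weight of a $B$-matching inside $S$. The \textbf{nodes-core} is the set of $x\in\mathbb{R}^G$ with $x(G)=\val(G)$ and $x(S)\ge\val(S)$ for all $S$.
\end{definition}

\begin{definition}
Split each node $g$ into $B(g)$ copies. A \textbf{copies-core solution} places the edges of a $B$-matching on distinct copies and gives each copy a non-negative amount, subject to three conditions.
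\begin{enumerate}[label=\arabic*.]
\item The amounts at the ends of a matched edge sum to its weight.
\item If $u$ and $v$ are not matched together, the amounts of any copy of $u$ and any copy of $v$ sum to at least $W_{uv}$.
\item Unmatched copies receive zero.
\end{enumerate}
The \textbf{copies-core} is the set of allocations obtained from such solutions by summing over the copies of each node.
\end{definition}

By [1, Proposition 1], the copies-core is contained in the nodes-core, and the matching of a copies-core solution has maximum weight.

\begin{definition}
The \textbf{spread} of an allocation is the largest difference between the payoffs of two nodes of the same class. The \textbf{core distance} is
\[
d=\max_{x\in\text{nodes-core}}\ \min_{x'\in\text{copies-core}}\|x-x'\|_\infty .
\]
\end{definition}

\subsection{Random markets}
The following assumption applies in Sections IV and V.

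\begin{assumption}
We have $|U|=|V|=n$, and all nodes have the same capacity $B=B(n)$, where $3\le B\le n^{1/4}$. The weights are independent and have a common density on $[0,1]$ with values in $[1/\Lambda,\Lambda]$, for a fixed $\Lambda\ge1$.
\end{assumption}

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. We take $n$ large throughout. The letter $C$ denotes constants that depend only on $\Lambda$ and may change between occurrences. We also set
\[
\psi=B^2\Big(\frac{\ln n}{n}\Big)^{2/B},\quad
\omega=\frac{B^2\ln^2 n}{n},\quad
\lambda(k)=\ln\frac{4n}{k}.
\]
Note that $\omega=o(\min\{B,\psi\})$.

\section{LOCAL DYNAMICS}

In this section, we show that the copies-core limits a whole class of dynamics. Two nodes are \emph{neighbors} if their edge has positive weight. A state gives a label, from an arbitrary set, to every node and every edge of positive weight. The \emph{view} of a node consists of its class, capacity, and label, together with a multiset that has one entry per neighbor. The entry holds the neighbor's capacity and label and the weight and label of their edge.

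\begin{definition}
Dynamics are \textbf{local} if the payoff of a node is a fixed function of its view, and a state is absorbing exactly when the view of every node passes a fixed test.
\end{definition}

The transitions and the memory are unrestricted, but the test has no access to preassigned identifiers or to the size of the market. The absorbing states in [1] are of this form. There, a node's label lists its aspirations, an edge's label names the copies it joins, and the test is Definition 2.

\begin{thm}
Suppose that, on every problem, all absorbing states of some local dynamics have allocations in the nodes-core. Then these allocations lie in the copies-core.
\end{thm}

\begin{proof}
Let $x$ be the allocation of an absorbing state. Below, $e$ ranges over the edges of positive weight.
\begin{enumerate}[label=\arabic*.]
\item Take non-negative integers $s_g$ and $z_e$ such that $z_e\le s_g$ for $g\in e$ and $\sum_{e\ni g}z_e\le B(g)s_g$. Deal the indices $1,\dots,s_g$ cyclically to the edges at $g$, giving $z_e$ consecutive indices to $e$. This yields sets $I_{g,e}$ of size $z_e$, and each index lies in at most $B(g)$ of them.

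\item Build a new problem with $h\ge\max_g s_g$ duplicates of every node. For each $e=(u,v)$, join the duplicates of $u$ and $v$ by a perfect matching that maps $I_{u,e}$ onto $I_{v,e}$. These edges have weight $W_e$, and all other edges have weight zero.

\item Copy all capacities and labels. The views do not change, so the new state is absorbing. The core inequality for the coalition of the first $s_g$ duplicates of each $g$ gives $\sum_eW_ez_e\le\sum_gx_gs_g$.

\item The constraints in point 1 define a rational cone, so this inequality also holds for real $(s,z)$. By linear programming duality, there are $p_g,q_{g,e}\ge0$ with
\begin{gather*}
p_u+q_{u,e}+p_v+q_{v,e}\ge W_e\quad\text{for } e=(u,v),\\
B(g)p_g+\textstyle\sum_{e\ni g}q_{g,e}\le x_g .
\end{gather*}

\item Sum the first inequality over a maximum weight $B$-matching and the second over $G$. Since $x(G)=\val(G)$, equality holds throughout. In particular, $q$ vanishes on unmatched edges, and $p$ vanishes at nodes with unmatched copies. Giving $p_g+q_{g,e}$ to the copy of $g$ on each matched edge $e$ defines a copies-core solution with allocation $x$. \qedhere
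\end{enumerate}
\end{proof}

The proof introduces no new positive weights, so it also applies to dynamics defined only for weights on a grid, as in [1].

\section{CORE CONVERGENCE}

By Theorem 1, some core allocation is at distance at least $d$ from every absorbing allocation of such dynamics. We now determine $d$.

\begin{thm}
Under Assumption 1, there are constants $\alpha,C>0$, depending only on $\Lambda$, such that the following hold w.h.p.
\begin{enumerate}[label=\arabic*.]
\item Every copies-core allocation has spread at most $C\omega$.
\item Every nodes-core allocation has spread at most $C\min\{B,\psi\}$.
\item There is a copies-core allocation $x^0$, with all entries within $C\omega$ of $B/2$, that has the following property. For all but at most $n^{2/3}$ nodes $g$, some nodes-core allocation pays $g$ exactly $\max\{0,x^0_g-\alpha\psi\}$ and differs from $x^0$ by at most $\omega$ at every other node.
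\item The core distance satisfies
\[
\tfrac{\alpha}{3}\min\{B,\psi\}\le d\le C\min\{B,\psi\}.
\]
\end{enumerate}
\end{thm}

\begin{corollary}
Fix $\epsilon>0$, and let Assumption 1 hold. If $B\le(2-\epsilon)\ln n/\ln\ln n$, then $d/B\to0$ in probability. If $B\ge(2+\epsilon)\ln n/\ln\ln n$, then w.h.p. $d/B\ge\alpha/3$, and each of all but $n^{2/3}$ nodes receives zero in some nodes-core allocation that pays every other node $(1/2+o(1))B$.
\end{corollary}

\begin{proof}
The ratio $\psi/B$ increases with $B$. At $B=a\ln n/\ln\ln n$, its logarithm is $(1-2/a+o(1))\ln\ln n$. Hence $\psi/B$ tends to zero in the first case and to infinity in the second.
\end{proof}

\section{CORE CONVERGENCE ANALYSIS}

The proof of Theorem 2 has four steps. Step I bounds the prices and proves part 1. Step II builds a good coalition around every node and proves part 2. Step III shows that a large coalition loses by separating from the rest of the market. Step IV handles small coalitions and proves parts 3 and 4.

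\subsection*{I. Pairwise stability nearly equalizes the payoffs}

Define the \emph{cost} of an edge as $c_e=(n/B)(1-W_e)$. Its density $\phi$ lies between $B/(\Lambda n)$ and $\Lambda B/n$ on $[0,n/B]$. Let $\Phi$ be its distribution function. A \emph{$B$-factor} is a $B$-matching in which every node has degree $B$. Let $M$ be the $B$-factor of least cost, which is almost surely unique. By K\H{o}nig's theorem, $M$ is a union of $B$ perfect matchings. Let $\partial S$ be the set of edges of $M$ with exactly one end in $S$.

\begin{definition}
A \textbf{potential} is a vector $y\in\mathbb{R}^G$ whose \textbf{reduced costs} $r_{uv}=c_{uv}-y_u+y_v$ are non-positive on $M$ and non-negative outside $M$.
\end{definition}

Potentials exist by duality. We always add a constant to $y$ so that its $\lceil n/3\rceil$-th largest entry on $U$ is zero. Note that
\begin{equation}\label{eq:M}
c_{uv}+|r_{uv}|=y_u-y_v\quad\text{for }(u,v)\in M.
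\end{equation}

\begin{proposition}\label{p:pot}
With probability $1-O(n^{-3})$, every potential and every non-empty $S\subseteq G$ satisfy
\begin{equation}\label{eq:y}
\textstyle\sum_{g\in S}|y_g|\le C|S|\lambda(|S|)^2 .
\end{equation}
This holds for all $B\le\sqrt n$.
\end{proposition}

\begin{proof}
Let $m=\lceil n/3\rceil$.
\begin{enumerate}[label=\arabic*.]
\item Fix $k\le m$, a set of $k$ nodes in one class, and a set of $n-2k$ nodes in the other. Call an edge cheap if its cost is at most $C\lambda(k)$. The number of cheap edges between the sets is binomial, with mean at least $CBk\lambda(k)/(4\Lambda)$. There are at most $2\ee^{3k\lambda(k)}$ choices of the sets, and $k\lambda(k)\ge\ln n$. For large $C$, the Chernoff bound shows that, with probability $1-O(n^{-3})$, every choice has more than $Bk$ cheap edges. One of them is then outside $M$.

\item Let $a_k$ be the $k$-th largest entry of $y$ on $U$. By point 1, the top $k$ nodes of $U$ have cheap edges outside $M$ to more than $2k$ nodes $v$. These satisfy $y_v\ge a_k-C\lambda(k)$. They have more than $2k$ partners in $M$, so (\ref{eq:M}) gives $a_{2k}\ge a_k-C\lambda(k)$. In the same way, the $k$-th smallest entry $b_k$ on $V$ satisfies $b_{2k}\le b_k+C\lambda(k)$.

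\item Apply point 1 to the top $m$ nodes of $U$ and the bottom $n-2m\le m$ nodes of $V$. This gives $b_m\ge a_m-C=-C$. Doubling $k$ until it reaches $m$ now gives $a_k\le C\lambda(k)^2$ and $b_k\ge-C\lambda(k)^2$ for all $k$.

\item Along a perfect matching in $M$ we have $y_v\le y_u$. Thus the $k$-th largest entry on $V$ is at most $a_k$, and the $k$-th smallest on $U$ is at least $b_k$. Summing over $k\le|S|$ gives (\ref{eq:y}). \qedhere
\end{enumerate}
\end{proof}

Suppose that (\ref{eq:y}) holds. Given a potential, define the prices
\[
p_u=\tfrac12-\tfrac Bn y_u,\qquad p_v=\tfrac12+\tfrac Bn y_v .
\]
Then $p_g=1/2+O(\omega/B)>0$ and $p_u+p_v-W_{uv}=(B/n)r_{uv}$. Give the copy of $g$ on $e\in M$ the amount $p_g+B|r_e|/(2n)$. This is a copies-core solution, and we denote its allocation by $x^y$. In particular, $M$ is the almost surely unique maximum weight $B$-matching. Applying (\ref{eq:M}) and (\ref{eq:y}) to each of the $B$ perfect matchings in $M$ gives
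\begin{equation}\label{eq:near}
\sum_{g\in S}\Big|x^y_g-\frac B2\Big|\le\frac{CB^2}{n}|S|\lambda(|S|)^2 .
\end{equation}
A $B$-matching $F$ inside $S$ has weight $\sum_g\deg_F(g)p_g-(B/n)\sum_{e\in F}r_e$. Only edges of $M$ have negative reduced costs, so
\begin{multline}\label{eq:slack}
x^y(S)-W(F)\ge\sum_{g\in S}(B-\deg_F(g))\,p_g\\+\frac{B}{2n}\sum_{e\in\partial S}|r_e| .
\end{multline}

\begin{proof}[Proof of part 1]
Any copies-core solution uses $M$. Let $p'_g$ be the smallest amount on a copy of $g$. Then $p'_u+p'_v\le W_{uv}$ on $M$, and the reverse inequality holds outside $M$. Hence $p'_u=p_u+\theta$ and $p'_v=p_v-\theta$ for the prices $p$ of some potential and some number $\theta$. A copy of $u$ matched to $v$ receives between $p'_u$ and $1-p'_v$. Both bounds equal $1/2+\theta+O(\omega/B)$. Summing over copies, and arguing likewise on $V$, proves the claim.
\end{proof}

\subsection*{II. Every node belongs to a small coalition of high value}

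The next proposition is a version, with an exponential tail, of the minimum weight bound in [14]. Its proof uses the minimal fragments of [15].

\begin{proposition}\label{p:frag}
Let $F$ be a random set of at most $\ell$ edges, independent of the weights. Suppose that $\PP(J\subseteq F)\le\rho^{|J|}$ for all $J\subseteq E$, where $\rho\le2^{-11}$. With probability at least $1-4\cdot2^{-\ell}$ over the weights, some possible value of $F$ satisfies $\sum_{e\in F}(1-W_e)\le C\rho\ell$.
\end{proposition}

\begin{proof}
Give each edge an independent Poisson clock of rate one. We can couple the clocks with the weights so that $1-W_e$ is at most $\Lambda$ times the first ringing time of $e$. Divide time into rounds of length $\tau\le2^{11}\rho$, chosen so that a clock rings in a round with probability $q=2^{10}\rho$. We maintain a family $\mathcal H$ of sets of size at most $j$. Initially, $\mathcal H$ is the support of $F$ and $j=\ell$.
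\begin{enumerate}[label=\arabic*.]
\item Let $R$ be the set of edges that ring in a round. The \emph{fragment} of $H\in\mathcal H$ is a smallest set $J=H'\setminus R$ with $H'\in\mathcal H$ and $H'\subseteq H\cup R$. It is a subset of $H$. By minimality, every member of $\mathcal H$ inside $Z=R\cup J$ contains $J$, and at least one such member exists. Hence each set $Z$ arises from at most $2^j$ pairs $(R,J)$. The outcome $R$ is at most $q^{-|J|}$ times as likely as the outcome $Z$. Summing over the distinct fragments of size greater than $j/2$, we obtain
\[
\EE\textstyle\sum_J\rho^{|J|}\le2^j(\rho/q)^{j/2}=16^{-j}.
\]

\item The round \emph{succeeds} if this sum is at most $4^{-j}$. It fails with probability at most $4^{-j}$, in which case we change nothing. After a success, we discard the fragments larger than $j/2$, replace $\mathcal H$ by the other fragments, and replace $j$ by $\lfloor j/2\rfloor$.

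\item Every possible value of $F$ contains a discarded fragment or a current member of $\mathcal H$. For fixed clocks, $F$ contains a discarded fragment with probability at most $\sum_{j\ge1}4^{-j}<1$. Thus $\mathcal H$ is never empty, and it ends as $\{\emptyset\}$.

\item Let $j_i$ be the successive positive values of $j$, and let $N_i$ be the number of rounds spent at $j_i$. Tracing the empty set backward gives a possible value of $F$ that consists, for each $i$, of at most $j_i$ edges that rang in the $i$-th successful round. Its first ringing times sum to at most
\[
\textstyle\tau\sum_ij_i(N_1+\dots+N_i)\le2\tau\sum_ij_iN_i .
\]
By point 2, $\EE\,2^{\sum_ij_i(N_i-1)}\le\prod_{j\ge1}(1-2^{-j})^{-1}<4$. Also, $\sum_ij_i\le2\ell$. Markov's inequality gives $\sum_ij_iN_i\le3\ell$ with the stated probability. \qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{p:small}
W.h.p., every node lies in a $B$-regular subgraph $F$ with $O(B\ln n)$ nodes and $\sum_{e\in F}(1-W_e)\le C\psi$.
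\end{proposition}

\begin{proof}
Let $h=\lceil A\ln n\rceil$ for a large absolute constant $A$. Replace each node of $K_{B,B}$ by a block of $h$ nodes, and each edge by an independent uniform perfect matching between the two blocks. Call the resulting graph \emph{good} if every edge set with $j$ edges and $\nu$ endpoints, where $1\le j<\ln n$, satisfies $B\nu-2j\ge B$.
\begin{enumerate}[label=\arabic*.]
\item If an edge set violates this condition, fewer than $B$ edges leave its set of endpoints. Since $K_{B,B}$ is $B$-edge-connected, this set has the same number $i<\ln n$ of nodes in every block. It spans more than $B^2i-B/2$ edges. For a given $i$, such a set exists with probability at most
\[
\Big(\frac{\ee h}{i}\Big)^{2Bi}2^{B^2i}\Big(\frac ih\Big)^{B^2i-B/2}\le\big(2\ee A^{-1/6}\big)^{B^2i},
\]
where we used $B\ge3$. For large $A$, the graph is therefore good with probability at least $1/2$.

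\item Fix $g\in G$. Condition the graph on being good, and embed it by a uniform class-preserving injection that sends a distinguished node to $g$. Let $F$ be the image. An edge set $J$ with $j\ge1$ edges and $\nu$ endpoints satisfies
\[
\PP(J\subseteq F)\le2(Bh/n)^{\nu-1}(\ee/h)^j .
\]
If this probability is positive, then $\nu\ge2j/B$, and either $\nu-1\ge2j/B$ or $n\le\ee^j$. In both cases it is at most $\rho^j$ for $\rho=(2\ee^2/h)(Bh/n)^{2/B}$.

\item Apply Proposition \ref{p:frag} with $\ell=B^2h$. We have $\rho\ell\le C\psi$, and the failure probability is $o(1/n)$. A union bound over $g$ finishes the proof. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of part 2]
W.h.p., Proposition \ref{p:pot} holds in all $n^2$ markets $G'=G\setminus\{u,v\}$. Suppose that $k\le2B$ edges of $M$ meet $\{u,v\}$. The other edges of $M$ leave $2(k-B)$ copies unmatched in $G'$. Applying (\ref{eq:slack}) in the market $G'$, with $S=G'$, gives
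\[
\val(G')-(\val(G)-k)\ge k-B-C\omega .
\]
Thus every nodes-core allocation $x$ satisfies
\[
x_u+x_v\le\val(G)-\val(G')\le B+C\omega .
\]
Let $a$ and $b$ be its largest payoffs on $U$ and $V$, so that $a+b\le B+C\omega$. For $g\in U$, take the subgraph from Proposition \ref{p:small}, with $m=O(B\ln n)$ nodes per class. Its core inequality gives
\[
x_g+(m-1)a+mb\ge Bm-C\psi .
\]
Hence $x_g\ge a-C\psi-Cm\omega$. Here $m\omega=O(\psi)$, because $B\le n^{1/4}$ and $\psi\ge B^2n^{-2/3}$. The same argument applies on $V$. Finally, the spread is at most $B$, since $0\le x_g\le\val(G)-\val(G\setminus\{g\})\le B$.
\end{proof}

\subsection*{III. Large coalitions lose by separating}

Every subsequence of $B(n)$ has a further subsequence that is constant or tends to infinity. It is therefore enough to prove Theorem 2 in these two cases, with the same $\alpha$ and $C$, and we assume from now on that one of them holds. The auxiliary constants in this step may depend on $B$ when $B$ is fixed. They will not affect $\alpha$ or $C$.

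We use two simple facts. By (\ref{eq:y}), at most $Cn/K$ nodes have $|y_g|>K$. Also, for fixed $\beta>0$, w.h.p. at most $2\Lambda\beta Bn$ edges have cost at most $\beta$.

When $B\to\infty$, union bounds will suffice. For fixed $B$, we need the joint law of $M$ and one particular potential. Direct the edges outside $M$ from $U$ to $V$ with length $c_e$. Direct the edges of $M$ from $V$ to $U$ with length $-c_e$. There is no negative cycle, and every node can reach a fixed root in $U$. The distances to the root form a potential $y$. The shortest paths are almost surely unique and form a tree $T$. The \emph{parent} of a node is the next node on its path, and we count a node among its own descendants.

A pair $(M,T)$ occurs, up to a null event, exactly when the vector $y$ defined by $r=0$ on $T$ gives the correct signs to all other reduced costs. The change of variables from the costs on $T$ to the distances is unimodular. Hence $(M,T,y)$ has density
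\begin{equation}\label{eq:law}
\prod_{e\in T}\phi(y_e)\prod_{e\in M\setminus T}\Phi(y_e)\prod_{e\notin M\cup T}\big(1-\Phi(y_e)\big),
\end{equation}
where $y_e=y_u-y_v$ for $e=(u,v)$. Given $(M,T,y)$, the costs outside $T$ are independent. Each is conditioned to lie below $y_e$ if $e\in M$, and above $y_e$ otherwise.

We may \emph{reattach} a non-root node $u\in U$ to a new parent $v$ if $(u,v)\notin M$, $y_v<y_u$, and $v$ is not a descendant of $u$. This keeps $M$ and $y$ fixed. When (\ref{eq:y}) holds, it multiplies (\ref{eq:law}) by at least $1/(2\Lambda^2)$.

We use such changes through double counting. Suppose that each outcome in a set $\mathcal A$ can be changed in at least $a$ ways into an outcome in $\mathcal B$ that is at least $\theta$ times as likely. If each outcome in $\mathcal B$ arises in at most $b$ ways, then $\PP(\mathcal A)\le b\,\PP(\mathcal B)/(a\theta)$.

\begin{proposition}\label{p:strict}
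For all $\epsilon,\eta>0$ there is $\delta>0$ such that, with probability at least $1-\eta-o(1)$, some potential has $|r_e|\ge\delta$ on all but $\epsilon Bn$ edges of $M$.
\end{proposition}

\begin{proof}
It is enough to obtain $O(\epsilon Bn)$ exceptions. Choose $K$ so that at most $\epsilon n$ nodes have $|y_g|>K$.

\textbf{Case $B\to\infty$.} Round the entries of $y$ in $[-K,K]$ down to multiples of $\delta$, and ignore the other nodes. There are $\ee^{O(n)}$ possible rounded vectors. Fix one, and count the edges whose cost is within $2\delta$ of the difference of their rounded entries. The count has mean at most $4\Lambda\delta Bn$, and it exceeds $8\Lambda\delta Bn$ with probability $\ee^{-\Omega(Bn)}$. A union bound, with $\delta=\epsilon/\Lambda$, proves the claim.

\textbf{Case of fixed $B$.} Choose $\beta$ so that w.h.p. at most $\epsilon n$ edges cost at most $\beta$. Call a node \emph{heavy} if it has at least $L$ descendants in $T$, where $L\ge8/\epsilon$.
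\begin{enumerate}[label=\arabic*.]
\item The heavy nodes form a subtree with at most $2n/L$ leaves. So at most $4n/L$ heavy nodes have a heavy sibling.

\item Suppose that $4\epsilon n$ nodes of $U$ are heavy. Discard the root and those with a heavy sibling. The remaining nodes have distinct parents. Next, discard those whose edge to the parent costs at most $\beta$, or whose parent $v$ has $|y_v|>K$. At least $\epsilon n$ nodes remain. Among them, at least $\zeta n$ have parents whose potentials lie in one interval of length $\beta$. Here $\zeta>0$ does not depend on $L$.

\item Order each pair $u,u'$ of these nodes so that $u'$ is not a descendant of $u$, and reattach $u$ to the parent of $u'$. This is allowed for all but $Bn$ pairs. It makes $u$ and $u'$ heavy siblings, except possibly for the at most $Ln$ pairs in which $u$ was within $L$ steps below $u'$. So at least $\zeta^2n^2/3$ changes give $u$ a heavy sibling. By point 1, any tree arises from at most $4n^2/L$ such changes. The situation in point 2 thus has probability at most $24\Lambda^2/(\zeta^2L)+o(1)$. Fix $L$ so that the first term is at most $\eta/2$. Outside this event there are at most $4(B+1)\epsilon n$ heavy nodes, because a node of $U$ has at most $B$ children.

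\item Call an edge outside $T$ \emph{critical} if $|r_e|\le2\xi$. Given $(M,T,y)$ satisfying (\ref{eq:y}), an edge outside $M$ is critical with probability $O(\xi/n)$. An edge of $M$ with $y_e>\sqrt\xi$ is critical with probability $O(\sqrt\xi)$. The other edges of $M$ cost at most $\sqrt\xi$, so w.h.p. there are $O(\sqrt\xi n)$ of them. For small $\xi$, Markov's inequality shows that at most $\epsilon n/L$ edges are critical, with probability at least $1-\eta/2-o(1)$.

\item Let $Z$ consist of the heavy nodes, the ends of the critical edges, and all their ancestors. Every node is within $L$ steps of a heavy ancestor, so $|Z|=O(\epsilon Bn)$. Let $k(g)\le L$ be the number of steps from $g$ up to $Z$, and replace $y_g$ by $y_g-\xi k(g)/L$. Edges inside $Z$ keep their reduced costs. Every other tree edge gets a reduced cost of the correct sign and of size $\xi/L$. Every remaining edge had $|r_e|>2\xi$, and its reduced cost changes by at most $\xi$. The new vector is the required potential, with $\delta=\xi/L$. \qedhere
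\end{enumerate}
\end{proof}

From now on, a \emph{leaf} is a node of $V$ with no children in $T$. Leaves are useful because their partners can be exchanged without changing the potentials of the other nodes.

\begin{proposition}\label{p:leaves}
Let $B$ be fixed. For every $\sigma>0$ there is $\zeta>0$ with the following property. Consider a family, determined by $(M,y)$, of at most $2^{\zeta n/2}$ subsets of $V$, each of size at least $\sigma n$. W.h.p., every set in the family contains at least $\zeta n$ leaves.
\end{proposition}

\begin{proof}
Divide $\mathbb{R}$ into intervals of length $\beta$. Call $u\in U$ \emph{stuck} if its potential and that of its parent lie in the same interval. The edge to the parent then costs at most $\beta$. So, for small $\beta$, w.h.p. at most $\sigma n/2$ nodes are stuck. Condition on $M$, on $y$, and on the stuck nodes and their parents, and assume this bound and (\ref{eq:y}).

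Each set in the family has a subset $A$ of at least $\mu n$ nodes that have no stuck children and whose potentials lie in one interval. Here $\mu>0$ is a constant. Let $P_j$ be the conditional probability that $A$ contains exactly $j$ leaves. If $j\le\mu n/4$, then at least $\mu n/2$ nodes of $A$ have between $1$ and $D=4/\mu$ children.

Order each pair $v,v'$ of these nodes so that $v'$ is not a descendant of $v$. Reattach all children of $v$ to $v'$. This is allowed for all but $Bn$ pairs. It preserves the conditioning, adds exactly one leaf to $A$, and multiplies (\ref{eq:law}) by at least $(2\Lambda^2)^{-D}$. To undo it, we choose the new leaf, the node $v'$, and a subset of the at most $2D$ children of $v'$. There are at most $(j+1)n4^{D}$ choices.

Hence $P_j\le O((j+1)/n)P_{j+1}$. For a small constant $\zeta$, this gives $P_j\le P_{j+1}/2$ whenever $j\le2\zeta n$. It follows that $\sum_{j<\zeta n}P_j=O(2^{-\zeta n})$, and a union bound finishes the proof.
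\end{proof}

\begin{proposition}\label{p:cut}
For every $\sigma>0$ there is $\gamma>0$ such that, w.h.p., $|\partial S|\ge\gamma Bn$ whenever $S$ and $G\setminus S$ both have at least $\sigma n$ nodes.
\end{proposition}

\begin{proof}
Call such a set $S$ \emph{balanced}.

\textbf{Case $B\to\infty$.} Suppose that $S$ is balanced and $|\partial S|\le\sigma Bn/3$. For a small constant $\beta$, w.h.p. every such $S$ contains at least $\sigma Bn/6$ edges of $M$ of cost greater than $\beta$. Let $\theta$ be a median of $y_v$ over these edges. By (\ref{eq:M}), $S$ contains $\sigma n/12$ nodes $v\in V$ with $y_v\le\theta$, and $\sigma n/12$ nodes $u\in U$ with $y_u\ge\theta+\beta$. The same holds in $G\setminus S$ with some $\theta'$, and by symmetry we may assume $\theta\ge\theta'$.

Consider the selected $U$ nodes in $S$ and the selected $V$ nodes outside $S$. Every edge between them of cost less than $\beta$ has negative reduced cost, so it lies in $\partial S$. By the Chernoff bound and a union bound over $4^n$ pairs of sets, w.h.p. there are always at least $(\sigma/12)^2\beta Bn/(2\Lambda)$ such edges.

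\textbf{Case of fixed $B$.} We show that $|\partial S|>\gamma n/6$ for a small constant $\gamma$, which is enough.
\begin{enumerate}[label=\arabic*.]
\item Let $\kappa(M)$ be the largest number of node-disjoint cycles in $M$. Split $M$ into $B\ge3$ perfect matchings. If $|\partial S|\le\gamma n$, then some two of them together contain at most $2\gamma n/3$ edges of $\partial S$. Their union consists of at most $\kappa(M)$ cycles. The set $S$ is determined by those edges and one bit per cycle. So the number of sets with $|\partial S|\le\gamma n$ is at most
\begin{equation}\label{eq:count}
B^2\,2^{\kappa(M)}(3\ee/\gamma)^{2\gamma n/3}.
\end{equation}

\item By (\ref{eq:M}) and (\ref{eq:y}), the edges of $M$ cost at most $C\ln^2n$. The expected number of cycles of any fixed length formed by edges of such cost is polylogarithmic in $n$. Hence w.h.p. $\kappa(M)\le\gamma n$.

\item Call $v\in V$ \emph{tame} if all of its partners $u$ have $|y_u|\le K$. Choose $K$ so that all but $\sigma n/6$ nodes of $V$ are tame, and at least $3n/4$ nodes of $U$ have $|y_u|\le K$. Let $S$ be balanced with $|\partial S|\le\gamma n$, where $\gamma\le\sigma/3$. Since $M$ is regular, $S$ and its complement each contain at least $\sigma n/3$ nodes of $V$, and so at least $\sigma n/6$ tame nodes. By (\ref{eq:count}) and Proposition \ref{p:leaves}, if $\gamma$ is small, then w.h.p. every such $S$ has at least $\zeta n$ tame leaves on each side. The constants $K$ and $\zeta$ do not depend on $\gamma$.

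\item Now condition on the set $\mathcal L$ of leaves and on the restrictions of $M$, $T$, and $y$ to $G\setminus\mathcal L$. Assume that the entries of $y$ on $U$ obey (\ref{eq:y}). Sum (\ref{eq:law}) over the parents of the leaves, and integrate over their potentials. The probability of a completion $M$ is then proportional to
\[
\textstyle\prod_{v\in\mathcal L}\pi(M(v)).
\]
Here $M(v)$ is the set of partners of $v$. The number $\pi(Y)$ is the probability that, with fresh costs, the $B$ smallest of the values $c_{uv}-y_u$ are those with $u\in Y$.

\item If $|y_u|\le K$ on $Y$, then $\pi(Y)=\Theta(n^{-B})$. For the lower bound, require $c_{uv}-y_u\in[K,K+1]$ on $Y$ and $c_{uv}-y_u>K+1$ elsewhere. The second requirement has probability bounded away from zero, since $\sum_u|y_u|\le Cn$ and $\max_u|y_u|=o(n)$. For the upper bound, let $c^*$ be the least cost $c_{uv}$ over the nodes $u\notin Y$ with $|y_u|\le K$. All costs on $Y$ must be at most $c^*+2K$. Thus $\pi(Y)\le\EE(\Lambda B(c^*+2K)/n)^B=O(n^{-B})$, because $c^*$ has an exponential tail uniformly in $n$.

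\item Let $N_j$ count the sets $S$ with $|\partial S|=j$ and at least $\zeta n$ tame leaves on each side. Set $N_j=0$ if $\kappa(M)>\gamma n+j$. Let $j\le\gamma n\le\zeta n/2$, and consider a counted pair $(M,S)$. There are at least $(\zeta n/2)^2$ choices of tame leaves $v\in S$ and $v'\notin S$ that meet no edge of $\partial S$. Exchange one partner of $v$ with one partner of $v'$.

Both leaves stay tame, $|\partial S|$ grows by two, and $\kappa(M)$ grows by at most two. By point 5, the probability changes by a bounded factor. The exchange can be undone in at most $(j+2)^2$ ways. Hence, under the conditioning,
\[
\EE N_j\le\big(A(j+2)/n\big)^2\,\EE N_{j+2},
\]
where $A$ does not depend on $\gamma$.

\item Start from $j\le\gamma n/6$, and iterate up to the last index of the same parity that is at most $\gamma n$. By (\ref{eq:count}), if $A\gamma<1$, then
\[
\EE N_j\le(A\gamma)^{5\gamma n/6-2}B^2\,4^{\gamma n}(3\ee/\gamma)^{2\gamma n/3}.
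\]
Since $5/6>2/3$, this is exponentially small for small $\gamma$. So w.h.p. $N_j=0$ for all $j\le\gamma n/6$. Together with points 2 and 3, this proves the claim. \qedhere
\end{enumerate}
\end{proof}

We can now find a set $X$ of nodes that will share whatever is taken from an underpaid node.

\begin{proposition}\label{p:X}
For all $\sigma_0,\eta>0$ there is $\delta>0$ such that the following holds with probability at least $1-\eta-o(1)$. There are a potential and a set $X$ of at least $\delta n$ nodes such that
\[
\textstyle\sum_{e\in\partial S}|r_e|\ge\delta B\,|X\setminus S|\quad\text{whenever }|S|\ge\sigma_0n .
\]
\end{proposition}

\begin{proof}
By (\ref{eq:M}) and (\ref{eq:y}), there is a constant $K$ such that at most $0.01Bn$ edges of $M$ cost more than $K$. Let $\sigma\le\sigma_0$ be a small constant. For $k\le\sigma n$, the probability that some $k$ nodes span at least $0.4Bk$ edges of cost at most $K$ is at most
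\[
(2\ee n/k)^k(Ck/n)^{0.4Bk}\le\big(C(k/n)^{0.2}\big)^k .
\]
These bounds sum to $o(1)$, so we may assume that no such set exists.

Take $\gamma$ from Proposition \ref{p:cut} for this $\sigma$. Take a potential and a constant $\delta'$ from Proposition \ref{p:strict} with $\epsilon=\min\{0.01,\gamma/2\}$. Let $H$ consist of the edges of $M$ with $c_e\le K$ and $|r_e|\ge\delta'$. Then $|H|\ge0.98Bn$. Choose $X$ to maximize the number of edges of $H$ inside $X$ divided by $|X|$. This ratio is at least $0.49B$, so $|X|>\sigma n$.

Let $k=|X\setminus S|$. By the choice of $X$, at least $0.49Bk$ edges of $H$ inside $X$ meet $X\setminus S$. If $k\le\sigma n$, at most $0.4Bk$ of them lie inside $X\setminus S$. The others lie in $\partial S$, so the sum is at least $0.09\delta'Bk$.

If $k>\sigma n$, then $|\partial S|\ge\gamma Bn$ by Proposition \ref{p:cut}. The sum is then at least $\delta'\gamma Bn/2\ge\delta'\gamma Bk/4$. A small enough $\delta$ covers both cases.
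\end{proof}

\subsection*{IV. Almost every node can be underpaid}

Let $F$ be a $B$-matching inside $S$, and let $D=B|S|-2|F|$ be the number of unmatched copies in $S$. Call $(S,F)$ \emph{nearly full} if $|S|\ge2$ and one of the following holds: $D=0$, or both $B^2\ge\ln n$ and $D<4B/3$.

\begin{proposition}\label{p:first}
There is $\alpha\in(0,1/2]$, depending only on $\Lambda$, with the following property. For each node $g$, with probability $1-O(n^{-1/2})$, every nearly full pair with $g\in S$ satisfies
\begin{equation}\label{eq:first}
\sum_{e\in F}(1-W_e)\ge2\alpha B^2\Big(\frac{|S|+\ln n}{n}\Big)^{2/B}.
\end{equation}
\end{proposition}

\begin{proof}
Put $s=|S|$ and $j=|F|$. If $2\le s\le B-1$, then $D\ge s(B-s+1)\ge2B-2\ge4B/3$. So a nearly full pair has $s\ge B$. It follows that $j\ge Bs/4$ and $n^{D/B}\le\ee^{2Bs}$.

There are at most $(s/n)(2\ee n/s)^s$ choices of $S$ containing $g$, and at most $(\ee s^2/j)^j$ choices of $F$. The sum in (\ref{eq:first}) is less than $w$ with probability at most $(\Lambda w)^j/j!$. Since $2j/B=s-D/B$, the expected number of violating pairs with given $s$ and $j$ is at most
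\[
\frac sn\,(2\ee)^s\Big(1+\frac{\ln n}{s}\Big)^s\ee^{2Bs}(C\alpha)^{Bs/4},
\]
provided that $C\alpha<1$. We have $(1+\ln n/s)^s\le2^s\sqrt n$. For small $\alpha$, the sum over all $s$ and $j\le Bs$ is therefore $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of part 3]
By Markov's inequality, w.h.p. all but $n^{2/3}$ nodes satisfy the conclusion of Proposition \ref{p:first}. Let $g$ be any such node. Choose $\sigma_0$ so that the right side of (\ref{eq:near}) is at most $\alpha B^2(|S|/n)^{2/3}$ when $|S|\le\sigma_0n$. Fix $\eta>0$, take $y$, $X$, and $\delta$ from Proposition \ref{p:X}, and set $x^0=x^y$. By (\ref{eq:near}), its entries are within $C\omega$ of $B/2$.

Let $t=\min\{x^0_g,\alpha\psi\}$. Note that $t=o(B^2)$, both when $B$ is fixed and when $B\to\infty$. Define $x$ by taking $t$ from $g$ and dividing it equally among the nodes of $X\setminus\{g\}$. Each of them gains less than $\omega$, and the total is unchanged. Coalitions without $g$ lose nothing. Let $g\in S$, and let $F$ be a maximum weight $B$-matching inside $S$. The coalition loses
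\[
t\,|X\setminus S|/|X\setminus\{g\}|\le t .
\]
We check that $x^0(S)-W(F)$ covers this loss.
\begin{enumerate}[label=\roman*.]
\item \textbf{Large coalition case:} If $|S|\ge\sigma_0n$, then (\ref{eq:slack}) and Proposition \ref{p:X} give
\[
x^0(S)-W(F)\ge\delta B^2|X\setminus S|/(2n).
\]
This is enough, because $|X|\ge\delta n$ and $t=o(B^2)$.

\item \textbf{Single node case:} If $S=\{g\}$, the difference is $x^0_g\ge t$.

\item \textbf{Unused capacity case:} Suppose that $|S|\ge2$ and the pair is not nearly full. By (\ref{eq:slack}), the difference is at least $(1/2-o(1))D$. If $B^2<\ln n$, then $D\ge1$ and $\psi=o(1)$, so the difference exceeds $t$. Otherwise $D\ge4B/3$, and the difference exceeds $x^0_g=(1/2+o(1))B$.

\item \textbf{Nearly full case:} Suppose that $|S|<\sigma_0n$ and the pair is nearly full. Since $|F|\le B|S|/2$, the difference is at least
\[
\textstyle\sum_{e\in F}(1-W_e)-\sum_{g'\in S}|x^0_{g'}-B/2| .
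\]
By the choice of $\sigma_0$, and because $B\ge3$, the second sum is at most half of the right side of (\ref{eq:first}). The difference is therefore at least $\alpha\psi\ge t$.
\end{enumerate}
Thus $x$ is in the nodes-core. The conclusion holds with probability at least $1-\eta-o(1)$. Since $\alpha$ and $C$ do not depend on $\eta$, it holds w.h.p.
\end{proof}

\begin{proof}[Proof of part 4]
The allocation just constructed has spread at least $\alpha\min\{B,\psi\}-C\omega$. By part 1, its distance from the copies-core is at least $(\alpha/2)\min\{B,\psi\}-C\omega$. This gives the lower bound.

For the upper bound, let $x$ be in the nodes-core. In the solution defining $x^y$, add $\theta$ to every copy in $U$ and subtract $\theta$ from every copy in $V$. The result is a copies-core solution whenever $|\theta|\le1/2-C\omega/B$. The average of $x$ on $U$ lies in $[0,B]$, so some such $\theta$ matches this average within $C\omega$. The averages on $V$ then also agree within $C\omega$, because the totals are equal. Parts 1 and 2 bound the distance between the two allocations by $C\min\{B,\psi\}$.
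\end{proof}

\section{ILLUSTRATION}

The mechanism behind part 3 is visible in a small task assignment problem. Take robots $u_1,\dots,u_4$ and tasks $v_1,\dots,v_4$, all with capacity $3$. Let $W_{u_iv_j}=7$ for $i\ne j$ and $W_{u_iv_i}=5$. The optimal matching uses the twelve edges of weight $7$ and has value $84$. Pay $u_1$ nothing, and pay each of the other seven nodes $12$. The following table shows that this allocation is in the nodes-core.

\begin{center}
\begin{tabular}{l|cccccc}
Coalition size & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
Largest value & 7 & 14 & 28 & 40 & 59 & 63\\
Smallest payoff & 12 & 24 & 36 & 48 & 60 & 72
\end{tabular}
\end{center}

Robot $u_1$ performs three tasks for free, and no coalition can profit by leaving with it. In a copies-core solution that paid $u_1$ nothing, each copy of $v_1$ would need at least $5$, for a total of at least $15$. So the allocation is outside the copies-core, and no dynamics covered by Theorem 1 can stop there. A pairwise proposal lets $v_1$ keep its other matches, whereas a departing coalition must supply all of its own.

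\section{CONCLUSION}

We compared the two cores of a $B$-matching problem. Local dynamics that stop only in the nodes-core can stop only in the copies-core. In the random markets of Assumption 1, the distance between the two sets has the order $\min\{B,B^2(\ln n/n)^{2/B}\}$. Below $B=2\ln n/\ln\ln n$, the copies-core approximates the whole core on the scale of the payoffs. Above this threshold, the nodes-core permits almost any single node to go unpaid, while pairwise stability still enforces nearly equal pay within each class. Our results concern where dynamics can stop, not how long they take. We have not treated unbalanced markets, unbounded weights, or random weights on a coarse grid.

\end{document}
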